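\documentclass{article}
\usepackage[a4paper,width=150mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\vol}{\operatorname{vol}}
\title{Dynamic computation of discrete moduli of smoothness\\
and near-optimal interpolants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider $N$ sites with real labels in the unit cube of $\R^n$ and measure
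their regularity by the smallest modulus of smoothness of order $k$ of an
interpolant. For fixed $n$ and $k$, we show that this quantity, at any
prescribed scale, can be maintained up to a constant factor while sites are
inserted and deleted. The same holds for the least $C^{k-1,\gamma}$-seminorm of
an interpolant, for fixed $0<\gamma\leq1$. An update takes $\polylog N$
operations on real numbers in the worst case, however the sites are distributed.
At the same cost, the data structure evaluates an interpolant whose seminorm is
minimal up to a constant factor. This is a fully dynamic counterpart of the
interpolation algorithms of Fefferman and Klartag. A second algorithm covers
every class $\rho$ such that $\rho(t)/t^s$ is non-increasing for some $s<k$, in
particular the Zygmund classes of all orders. Its cost per operation is
polylogarithmic in the inverse separation distance.
\end{abstract}

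\section{Introduction}
\subsection{Motivation}
D\"olz and Multerer \cite{DM25} propose to read the regularity of labeled data
from the data themselves, by means of the discrete modulus of continuity. They
ask how this quantity can be computed efficiently and how it can be used for
approximation. Their fast algorithm is a heuristic without an accuracy
guarantee. Moreover, a first order modulus cannot detect regularity beyond
Lipschitz continuity, so their approximation theory concerns piecewise
constants.

Higher regularity is measured by differences of higher order, which scattered
sites do not provide. A definition that still depends only on the data is the
regularity of the smoothest function passing through them. Computing it is a
global problem, as one new site may change what is known about derivatives far
away. We show that this regularity, and a function that nearly attains it, can
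nevertheless be kept up to date at polylogarithmic cost per change.

\subsection{Literature review}
The discrete modulus of continuity is studied in \cite{DM25,DMP26}. For discrete
moduli of higher order on dyadic grids, see \cite{DP14}. The Lipschitz constant
of changing data can be approximated by means of dynamic spanners \cite{GR08},
since it is a maximum over pairs of sites.

For higher orders and arbitrary sites, one arrives at Whitney's extension
problem. Fefferman \cite{Fef05a,Fef05b} proved that the least $C^{m,\omega}$-norm
of an interpolant is determined, up to a constant, by subsets of bounded
cardinality. Fefferman and Klartag \cite{FK09a,FK09b} compute the least
$C^m$-norm up to a constant in $O(N\log N)$ operations, and afterwards evaluate a
near-optimal interpolant in $O(\log N)$ operations per point. Their preprocessing
is carried out for a fixed set of sites. For smoothness above one in several
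variables, we know of no earlier algorithm with such guarantees that inserts and
deletes sites at sublinear cost.

For Zygmund classes, Shvartsman proved a finiteness theorem in the case of second
differences, and described the traces of higher order classes by families of
polynomials indexed by cubes, see \cite{Shv09} and the references therein. We
know of no earlier algorithm of near-linear cost for the higher order classes in
several variables, even for quasi-uniform sites.

\subsection{The approach taken}
We address three questions.
\begin{enumerate}[label=(Q\arabic*)]
\item Can the regularity of changing data be tracked with guaranteed accuracy?
\item Can a near-optimal interpolant be evaluated without being rebuilt?
\item Which classes beyond the H\"older scale can be treated?
\end{enumerate}

For (Q1), we deduce from Fefferman's theorem that the interpolation problem is
equivalent to a bounded number of problems on shifted quadtrees. The shifts are
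those of Chan \cite{Cha98}, and the statement resembles Mei's description of BMO
\cite{Mei03}. On a tree, each piece interacts with the rest through a seminorm in
a bounded number of variables. We maintain these seminorms with top trees
\cite{AHLT05} and the merge-and-reduce technique for coresets \cite{AHV04}. This
tells us which Taylor polynomials are possible at any given point.

For (Q2), Taylor polynomials at different points have to be chosen consistently,
although no global decomposition of the cube is stored. We attach to each point a
volume function of the scale. Its breakpoints are insensitive to constant factor
errors and vary slowly with the point. They determine an interpolant whose
evaluation needs only a \emph{bounded number} of queries. Convex sets of jets,
their multiplicative property and upward closed sets of multi-indices are tools
from \cite{Fef05a,Fef05b}. Related length scales appear in \cite{FK09b}, and
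translation invariant complements of these convex sets are used in \cite{CFIK20}.

For (Q3), we combine dynamic programming on overlapping cubes with B-spline
subdivision. This argument uses no finiteness theorem.

\subsection{Contributions}
Sites lie in $[0,1]^n$, labels are real and may carry tolerances. Costs refer to
the model in Section~\ref{sec:model}. Constants depend only on $n$, $k$ and $s$.
\begin{enumerate}[label=(C\arabic*)]
\item For $k-1<s\leq k$, we maintain the least H\"older seminorm of order $s$ of
an interpolant, up to a constant, at cost $\polylog N$ per update
(Theorem~\ref{thm:oracle}). This yields the discrete modulus of smoothness of
order $k$ at a prescribed scale. If the sites stay $q$-separated, all scales
together cost an additional factor $\log(2/q)$ (Corollary~\ref{cor:modulus}).
\item For the same $s$, we evaluate a near-optimal interpolant and its
derivatives of order less than $k$ at cost $\polylog N$, without any assumption
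on the distribution of the sites (Theorem~\ref{thm:main}).
\item For every class $\rho$ with $\rho(t)/t^s$ non-increasing for some $s<k$, and
for $q$-separated sites, we maintain both the seminorm and a near-optimal
interpolant at cost $\polylog(1/q)$ per operation (Theorem~\ref{thm:zygmund}).
\end{enumerate}

\subsection{Outline}
Section~\ref{sec:moduli} contains the definitions. Section~\ref{sec:dyadic}
reduces the problem to trees and Section~\ref{sec:computation} presents the data
structure. The interpolant is constructed in Section~\ref{sec:interpolation}.
Section~\ref{sec:zygmund} treats Zygmund and more general classes, and
Section~\ref{sec:conclusion} concludes.

\section{Moduli of smoothness}\label{sec:moduli}
\subsection{Continuous and discrete moduli}
Fix $n,k\geq1$, put $\Omega=[0,1]^n$ and let $|\cdot|$ be the maximum norm. Let
$\Pcal$ be the space of polynomials of degree less than $k$, let $D=\dim\Pcal$,
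and let $J_xF\in\Pcal$ be the Taylor polynomial of $F$ at $x$. The letter $C$ and
the symbols $\lesssim$, $\approx$ involve constants that depend only on $n,k,s$.
We write $\polylog N$ for $C\log^C(N+2)$.

A \emph{class} is a non-decreasing function $\rho\colon(0,\infty)\to(0,\infty)$.
For $F\in C(\R^n)$ we set
\[
\omega_k(F,t)=\sup_{x\in\R^n,\ |h|\leq t}|\Delta_h^kF(x)|,\qquad
|F|_\rho=\sup_{t>0}\frac{\omega_k(F,t)}{\rho(t)}.
\]
The data consist of a set $X\subset\Omega$ of $N$ sites, labels $f\colon X\to\R$
and tolerances $\varepsilon\colon X\to[0,\infty)$. Exact interpolation is the
case $\varepsilon=0$. The sites are \emph{$q$-separated}, $0<q\leq1$, if their
mutual distances are at least $q$.

\begin{definition}
The \emph{discrete modulus of smoothness} and the \emph{discrete seminorm} are
\begin{align*}
\omega_{k,X}(f,t)&=\inf\{\omega_k(F,t):F\in C(\R^n),\ F=f\text{ on }X\},\\
|f|_{\rho,X}&=\inf\{M:\text{there is $F$ with }|F|_\rho\leq M
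\text{ and }|F-f|\leq M\varepsilon\text{ on }X\}.
\end{align*}
We call $F$ a \emph{near-optimal interpolant} if it satisfies the last two
inequalities with $M=C|f|_{\rho,X}$.
\end{definition}

We use three classical facts, see \cite{JS77,Ste70}. First, for $\rho(t)=t^s$
with $k-1<s\leq k$, the seminorm $|F|_\rho$ is equivalent to the H\"older seminorm
\[
|F|_s=\max_{|\alpha|=k-1}\sup_{x\neq y}
\frac{|\partial^\alpha F(x)-\partial^\alpha F(y)|}{|x-y|^\gamma},
\qquad\gamma=s-k+1.
\]
In this case we work with $|F|_s$ and write $|f|_{s,X}$. Second,
\begin{equation}\label{eq:K}
\omega_k(F,t)\approx\inf_G\big(\|F-G\|_\infty+t^k|G|_k\big).
\end{equation}
Third, expanding $G$ gives Whitney's inequality for cubes $Q$ of side length $t$,
\begin{equation}\label{eq:whitney}
\inf_{P\in\Pcal}\sup_Q|F-P|\lesssim\omega_k(F,t).
\end{equation}

\begin{lemma}[Properties of the discrete modulus]\label{lem:modulus}
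Write $\omega(t)=\omega_{k,X}(f,t)$ and let $m(t)$ be the value of $|f|_{k,X}$
for the tolerances $\varepsilon\equiv t^k$. Then $\omega(t)\approx t^km(t)$ and
$\omega(t)\leq\omega(2t)\leq2^k\omega(t)$. Moreover, $\omega(t)\approx\omega(1)$
for $t\geq1$. If the sites are $q$-separated, then
$\omega(t)\approx(t/q)^k\omega(q)$ for $t\leq q$.
\end{lemma}
\begin{proof}
Restricting \eqref{eq:K} to $X$ gives $t^km(t)\lesssim\omega(t)$. Conversely,
given $G$, extend $f-G$ continuously from $X$ without increasing its maximum and
add $G$. This gives $\omega(t)\lesssim\max_X|f-G|+t^k|G|_k$ and proves the first
claim. Taking for $G$ the polynomial from \eqref{eq:whitney} on $\Omega$, we also
obtain $\omega(t)\lesssim\omega(1)$ for all $t$. Monotonicity and doubling are
inherited from $\omega_k$. Finally, residuals of size $Mq^k$ are removed by
disjoint bumps of radius $q/3$, whose sum has seminorm $\lesssim M$. Hence
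$m(t)\approx m(q)$ for $t\leq q$.
\end{proof}

\begin{remark}
For $k=1$, the lemma and McShane's formula show that $\omega_{1,X}(f,\cdot)$ is
equivalent to the least concave majorant of the discrete modulus from
\cite{DM25}. For $k\geq2$, the seminorm $|f|_{\rho,X}$ may be much larger than
$\sup_t\omega_{k,X}(f,t)/\rho(t)$, which is why we compute both. For example, let
$k=2$, $\rho(t)=t$, $X=\{0,h,1\}$ and $\varepsilon=0$, with labels $0,\sqrt h,0$.
Then $\omega_{2,X}(f,t)\lesssim\min\{\sqrt h,t^2/\sqrt h\}\leq t$, whereas each
interpolant satisfies $\sqrt h\lesssim|F|_\rho\,h\log(1/h)$ for small $h$.
\end{remark}

\subsection{Model of computation}\label{sec:model}
We use exact real numbers. Arithmetic operations, comparisons, memory access,
$\exp$, $\log$ and rounding down have unit cost. As is customary for compressed
quadtrees \cite[Chapter~2]{HP11}, so does finding the smallest dyadic interval
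that contains two given numbers. An \emph{update} inserts a site with its label
and tolerance, or deletes a site. We start from the empty set and $N$ is the
current number of sites. All algorithms are deterministic and all cost bounds
hold in the worst case.

\section{Reduction to trees}\label{sec:dyadic}
In Sections~\ref{sec:dyadic} to~\ref{sec:interpolation} we assume $k-1<s\leq k$.

\subsection{Seminorms of jets}
Let $B_{x,t}\subset\Pcal$ be the unit ball of
$|P|_{x,t}=\max_\alpha t^{|\alpha|-s}|\partial^\alpha P(x)|$, and put
$B_{x,0}=\{0\}$. For $\lambda\geq1$ and $|x-y|\leq t$, the definition and Taylor's
formula give
\begin{equation}\label{eq:balls}
\lambda^\gamma B_{x,t}\subset B_{x,\lambda t}\subset\lambda^sB_{x,t},\qquad
B_{x,t}\subset CB_{y,t},\qquad J_xF-J_yF\in C|F|_sB_{x,t}.
\end{equation}
For $x\in\Omega$ and $(a,P)\in\R\times\Pcal$, we define
\[
\|(a,P)\|_x=\inf\{M:\text{there is $F$ with }|F|_s\leq M,\
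|F-af|\leq M\varepsilon\text{ on }X,\ J_xF=P\}.
\]
Thus $|f|_{s,X}=\inf_P\|(1,P)\|_x$. For $x\notin X$, this is a finite seminorm.
For $x\in X$, it is the maximum of the seminorm for the sites $X\setminus\{x\}$
and of
\begin{equation}\label{eq:atsite}
|P(x)-af(x)|/\varepsilon(x).
\end{equation}
If $\varepsilon(x)=0$, we read \eqref{eq:atsite} as the constraint $P(x)=af(x)$.

Let $\|F\|_s=|F|_s+\max_{|\alpha|<k}\|\partial^\alpha F\|_\infty$. We quote the
following result.

\begin{theorem}[Fefferman]\label{thm:fefferman}
There is an integer $k^\#=k^\#(n,k)$ with the following property. Let
$E\subset\R^n$ be finite. For $y\in E$, let $R_y\in\Pcal$ and let $\tau_y$ be
either $\{0\}$ or $\{P\in\Pcal:|P(y)|\leq\varepsilon(y)\}$. Suppose that for each
$S\subset E$ with $|S|\leq k^\#$ there is $F_S$ with $\|F_S\|_s\leq1$ and
$J_yF_S\in R_y+\tau_y$ for $y\in S$. Then there is $F$ with $\|F\|_s\leq C$ and
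$J_yF\in R_y+C\tau_y$ for all $y\in E$.
\end{theorem}

For $k\geq2$, this is a special case of the main theorem of \cite{Fef05b},
restated in \cite[Theorem~1.5]{Shv08}, because both kinds of sets $\tau_y$ are
Whitney convex with constant one. For $k=1$, it follows with $k^\#=2$ from
McShane's formula.

\subsection{Shifted quadtrees}
Fix an odd integer $\nu>n(k^\#+1)^2$. For $i=0,\ldots,\nu-1$, consider the dyadic
subcubes of $[0,2)^n-(i/\nu)(1,\ldots,1)$. The \emph{compressed quadtree}
$T_i(E)$ of a finite set $E\subset\Omega$ has the points of $E$ as leaves. Its
inner vertices are the cubes that arise as the smallest cube containing some pair
of points of $E$. The parent of a vertex is the smallest inner vertex that
properly contains it. We denote the center of a cube $u$ by $x_u$ and its side
length by $t_u$.

Let $x\in\Omega\setminus X$. Assign a polynomial $P_v$ to each vertex $v$ of
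$T_i(X\cup\{x\})$. The \emph{cost} of the edge from $v$ to its parent $u$ is
\begin{equation}\label{eq:edge}
\frac{|P_u(v)-af(v)|}{\varepsilon(v)+t_u^s}\quad\text{if }v\in X,\qquad
|P_u-P_v|_{x_u,t_u}\quad\text{otherwise}.
\end{equation}
Let $\|(a,P)\|_x^{(i)}$ be the infimum of the largest edge cost over all
assignments with $P_x=P$.

\begin{theorem}[A bounded number of trees suffices]\label{thm:trees}
For $x\in\Omega\setminus X$, we have
\[
\|(a,P)\|_x\approx\max_{0\leq i<\nu}\|(a,P)\|_x^{(i)}.
\]
\end{theorem}
\begin{proof}
Given $F$, the assignment $P_u=J_{x_u}F$ and \eqref{eq:balls} prove
``$\gtrsim$''.

For the converse, let all tree seminorms be less than one. Let
$S\subset X\cup\{x\}$ with $x\in S$ and $|S|\leq k^\#+1$. We claim that, for some
$i$, any two points $y\neq z$ of $S$ lie in a common cube of side length at most
$2\nu|y-z|$. If $\nu|y-z|\geq1$, the top cube will do. Otherwise, choose
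$h=2^{-\ell}\leq1$ with $\nu|y-z|<h\leq2\nu|y-z|$. As $\nu$ is odd, the sets
$h\Z-i/\nu$ partition $(h/\nu)\Z$. In each coordinate, at most one of them
therefore separates $y$ from $z$. Each pair thus excludes at most $n$ values of
$i$, and the claim follows.

Take an assignment for this $i$ with costs at most one. For a site $y$ with
parent $u$, redefine $P_y$ as $P_u$ plus a constant of size at most $t_u^s$, such
that $|P_y(y)-af(y)|\leq\varepsilon(y)$. Let $w$ be the lowest common ancestor of
$y,z\in S$. Side lengths at least double along the path from $y$ to $w$, so
\eqref{eq:balls} gives
\[
|P_y-P_w|_{y,t_w}\lesssim\sum_{\ell\geq0}2^{-\ell\gamma}\lesssim1.
\]
The same holds for $z$. Since $t_w\approx|y-z|$, we obtain
$|P_y-P_z|_{y,|y-z|}\lesssim1$. Taking $z=x$ also shows $|P_y-P|_{y,1}\lesssim1$.
Whitney's extension theorem \cite[Chapter~VI]{Ste70} now yields $F_S$ with
$\|F_S\|_s\lesssim1$ and $J_yF_S=P_y-P$ on $S$.

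After division by a constant, Theorem~\ref{thm:fefferman} applies to the labels
$af-P$ on $X$ and the zero jet at $x$. Adding $P$ to the resulting function gives
$\|(a,P)\|_x\lesssim1$.
\end{proof}

\section{Computation of the discrete modulus of smoothness}\label{sec:computation}
\subsection{Polyhedral seminorms}
A seminorm on $\R^d$ has \emph{size} $m$ if it is given as
$\Psi(z)=\max_{i\leq m}|\lambda_i(z)|$ with linear forms $\lambda_i$. In what
follows, $d\leq3D+1$.

\begin{lemma}[Elimination and reduction]\label{lem:poly}
Let $\Psi$ have size $m$ and let $0<\eta\leq1$. Each of the following can be
computed at a cost polynomial in $m$ and $1/\eta$.
\begin{enumerate}
\item The minimum of $\Psi$ over one variable, as a seminorm of size at most $m^2$.
\item A seminorm $\Psi'$ of size at most $(C/\eta)^d$ with
$\Psi'\leq\Psi\leq(1+\eta)\Psi'$.
\item A quadratic form whose square root is equivalent to $\Psi$.
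\end{enumerate}
\end{lemma}
\begin{proof}
Intervals have a common point if they meet pairwise. Hence
$\min_u\max_i|\lambda_i(z)+c_iu|$ is the maximum of the terms $|\lambda_i(z)|$
with $c_i=0$ and the terms $|c_j\lambda_i(z)-c_i\lambda_j(z)|/(|c_i|+|c_j|)$ with
$c_ic_j\neq0$. This proves the first item.

By exhaustive search, select among the $\lambda_i$ a basis of their span with
maximal volume. By Cramer's rule, all $\lambda_i$ have coordinates in $[-1,1]$ in
this basis. The sum of the squares of the basis forms gives the third item. For
the second, keep the basis and one form from each occupied cell of a coordinate
grid of width $\eta/d$.
\end{proof}

\subsection{The data structure}
We use two known structures. A compressed quadtree changes in $O(1)$ edges when a
point is inserted or deleted, and these edges are found in $O(\log N)$ operations
\cite[Chapter~2]{HP11}.

The second structure is the \emph{top tree} \cite{AHLT05}. Up to two vertices of
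a tree may be declared \emph{exposed}. A boundary vertex of a subtree is one of
its vertices that is exposed or incident to an edge outside the subtree. A
\emph{cluster} is a subtree with at most two boundary vertices. A top tree is a
binary hierarchy of clusters. Its leaves are the edges, its root is the whole
tree, and each non-leaf cluster is the union of its two children, which share
exactly one vertex. By \cite{AHLT05}, top trees of linear size and height
$O(\log N)$ can be maintained for a forest under insertion and deletion of edges
and under changes of the exposed vertices. Each such operation costs $O(\log N)$,
discards $O(\log N)$ clusters and forms $O(\log N)$ new ones from the bottom up.

\begin{theorem}[Dynamic computation of the seminorms]\label{thm:oracle}
Let $k-1<s\leq k$. There is a data structure of size $N\polylog N$ that supports
updates and the following \emph{query} at cost $\polylog N$. Given $x\in\Omega$,
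it returns a quadratic form whose square root is equivalent to $\|\cdot\|_x$. At
a site of tolerance zero, the form is defined on the hyperplane $P(x)=af(x)$.
Between two updates, the answer depends only on $x$. In particular, one query
yields $|f|_{s,X}$ up to a constant factor.
\end{theorem}
\begin{proof}
We maintain each $T_i(X)$ together with a top tree. For a cluster $\Ccal$, let
$\Psi_\Ccal$ be the largest cost \eqref{eq:edge} of its edges, minimized over the
polynomials at its non-boundary vertices. This is a seminorm in $a$ and the
boundary polynomials, hence in at most $2D+1$ variables. For a single edge it has
bounded size, and we store it exactly. For a union of two clusters, it is the
maximum of their seminorms, minimized over the polynomials at those vertices that
cease to be boundary vertices.

For a cluster of height $h\geq1$, we apply these operations to the stored
seminorms of its children and reduce the result by Lemma~\ref{lem:poly} with
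$\eta=h^{-2}$. Call the outcome $\tilde\Psi_\Ccal$. Maxima and partial minima do
not increase the larger of two relative errors. Therefore,
\[
\tilde\Psi_\Ccal\leq\Psi_\Ccal\leq\prod_{h\geq1}(1+h^{-2})\,\tilde\Psi_\Ccal
\leq4\tilde\Psi_\Ccal.
\]
All heights are $O(\log N)$, so each stored seminorm has size $\polylog N$ and is
computed at this cost. The cost \eqref{eq:edge} depends only on the endpoints of
the edge. Hence an update changes $O(1)$ edges and $O(\log N)$ clusters.

For a query at $x\notin X$, we insert $x$ as a leaf in each tree and expose it.
The seminorm of the root cluster is then $\|\cdot\|_x^{(i)}$. We take the maximum
of the stored approximations and convert it to a quadratic form. The answer is
correct by Theorem~\ref{thm:trees}. If $x\in X$, we first delete this site and
afterwards incorporate \eqref{eq:atsite}. All changes of memory during a query
are recorded and then undone. Hence queries do not affect later answers.
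\end{proof}

\begin{corollary}[Dynamic computation of the discrete modulus]\label{cor:modulus}
For each prescribed $t>0$, the value $\omega_{k,X}(f,t)$ can be maintained up to
a constant factor at cost $\polylog N$ per update. If the sites remain
$q$-separated for a given $q$, the same holds for the entire function
$\omega_{k,X}(f,\cdot)$ at cost $\log(2/q)\polylog N$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:oracle} with $s=k$ and $\varepsilon\equiv t^k$, and use
Lemma~\ref{lem:modulus}. By the same lemma, the powers of two in $[q/2,1]$
determine the entire function up to a constant.
\end{proof}

\section{Near-optimal interpolation of discrete data}\label{sec:interpolation}
In this section, the data are fixed and accessed only through queries. To
\emph{minimize} a maximum of seminorms means to minimize the sum of equivalent
quadratic forms, by a fixed rule. This takes $O(1)$ operations and loses a
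constant factor. Let $M>|f|_{s,X}$ be arbitrary. It enters only the estimates,
not the construction.

\subsection{Admissible jets}
Let $P_0$ minimize $\|(1,P)\|_0$ and define
\[
[(a,P)]_x=\max\{\|(a,P)\|_x,|P-aP_0|_{x,1}\},\qquad
\sigma(x)=\{P:[(0,P)]_x\leq1\}.
\]
The set $\sigma(x)$ is compact, convex and symmetric. Bump functions show that it
has interior points, unless $x$ is a site of tolerance zero. One query gives a
possibly degenerate ellipsoid $\Ecal_x$ with
$C^{-1}\sigma(x)\subset\Ecal_x\subset C\sigma(x)$.

We call $P$ \emph{admissible at $x$} if $[(1,P)]_x\lesssim M$. For example, $P_0$
is admissible at $0$. The constant in this notion will be enlarged a bounded
number of times.

\begin{lemma}[Transport and multiplication]\label{lem:transport}
Let $x,y\in\Omega$ and $r=|x-y|$.
\begin{enumerate}
\item We have $\sigma(x)\subset C(\sigma(y)+B_{y,r})$.
\item If $P$ is admissible at $x$, then $P+CMB_{y,r}$ contains a polynomial that
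is admissible at $y$. Every $P'$ that is admissible at $y$ satisfies
$P-P'\in CM(\sigma(y)+B_{y,r})$.
\item If $0<t\leq1$ and $P\in\sigma(x)\cap B_{x,t}$, then
$J_x\big(t^{-1}(\cdot-x)_iP\big)\in C\sigma(x)$ for $i=1,\ldots,n$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first two items, take a function that nearly attains $\|(a,P)\|_x$, pass
to its jet at $y$ and use \eqref{eq:balls}. Two admissible polynomials at $y$
differ by an element of $CM\sigma(y)$.

For the third, take $G$ with $J_xG=P$, $|G|_s\leq2$ and $|G|\leq2\varepsilon$ on
$X$. Within distance $t$ of $x$, we have
$|\partial^\alpha G|\lesssim t^{s-|\alpha|}$ for $|\alpha|<k$. Fix a smooth $\psi$
supported in $[-1,1]^n$ with $\psi(z)=z_i$ near $0$. The function
$\psi((\cdot-x)/t)G$ has seminorm $\lesssim1$ and is bounded by $C\varepsilon$ on
$X$. Its jet at $x$ is the stated one and lies in $CB_{x,t}\subset CB_{x,1}$.
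\end{proof}

\subsection{Critical scales}
Let $A$ range over the sets of multi-indices of order less than $k$, and put
\[
w(A)=\sum_{\alpha\in A}(s-|\alpha|).
\]
Let $0=w_0<\dots<w_W$ be the distinct values of $w$, and let $g>0$ be the smallest
gap between them. In the coordinates $(\partial^\alpha P(x))_\alpha$, write
$\Ecal_x$ as the image of the Euclidean unit ball under a matrix. Let $c_A(x)$ be
the $|A|$-dimensional volume of the parallelepiped spanned by the rows indexed by
$A$, with $c_\emptyset=1$. Up to a constant, $c_A(x)$ is the volume of the
projection of $\sigma(x)$ onto these coordinates. We set
\[
\Phi_x(t)=\max_Ac_A(x)t^{-w(A)}.
\]
For every matrix $H$, the determinant of $I+HH^\top$ is the sum of the principal
minors of $HH^\top$. Applying this in coordinates in which $B_{x,t}$ is the unit
cube, we find
\[
\Phi_x(t)\approx\frac{\vol(\sigma(x)+B_{x,t})}{\vol(B_{x,t})}.
\]
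This ratio does not depend on coordinates. Lemma~\ref{lem:transport} and
\eqref{eq:balls} therefore imply
\begin{equation}\label{eq:Phi}
\Phi_x(t)\approx\Phi_y(t)\qquad\text{for }t\geq|x-y|.
\end{equation}

For $1\leq j\leq W$, consider
\[
R_j(t)=\frac{\max_{w(A)\geq w_j}c_A(x)t^{-w(A)}}{\max_{w(A)<w_j}c_A(x)t^{-w(A)}}.
\]
This function satisfies $R_j(\lambda t)\leq\lambda^{-g}R_j(t)$ for $\lambda\geq1$.

\begin{definition}
The \emph{critical scale} $\delta_j(x)$ is the solution of $R_j(t)=1$, and is zero
if $R_j\equiv0$. Explicitly,
\[
\delta_j(x)=\max_{w(A)\geq w_j}\ \min_{w(A')<w_j,\ c_{A'}(x)>0}
\bigg(\frac{c_A(x)}{c_{A'}(x)}\bigg)^{1/(w(A)-w(A'))}.
\]
\end{definition}

One query gives all critical scales at $x$. As $\sigma(x)\subset B_{x,1}$, we have
$C\geq\delta_1(x)\geq\dots\geq\delta_W(x)$. A critical scale can vanish only at a
site of tolerance zero.

\begin{lemma}[Critical scales vary slowly]\label{lem:slow}
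There is a constant $K\geq1$ such that
$\delta_j(x)\leq K(\delta_j(y)+|x-y|)$ for all $x,y\in\Omega$. Consequently,
\begin{equation}\label{eq:slow}
\frac{\delta_j(x)}{2K}\leq\delta_j(y)\leq2K\delta_j(x)
\qquad\text{if }|x-y|\leq\frac{\delta_j(x)}{2K}.
\end{equation}
\end{lemma}
\begin{proof}
Let $x\neq y$ and suppose that $t_1=\max\{\delta_j(y),|x-y|\}$ is smaller than
$t_2=\delta_j(x)$. On $[t_1,t_2]$, the maximum in $\Phi_x$ is attained with
$w(A)\geq w_j$, and the one in $\Phi_y$ with $w(A)\leq w_{j-1}$. By \eqref{eq:Phi},
\[
(t_2/t_1)^{w_j}\leq\frac{\Phi_x(t_1)}{\Phi_x(t_2)}
\lesssim\frac{\Phi_y(t_1)}{\Phi_y(t_2)}\leq(t_2/t_1)^{w_{j-1}}.
\]
Hence $t_2\lesssim t_1$.
\end{proof}

\subsection{Structure between critical scales}
Fix $x\in\Omega$ and $t>0$. We give $P$ the coordinates
$P^\alpha=t^{|\alpha|-s}\partial^\alpha P(x)$, which are the derivatives at $0$ of
$z\mapsto t^{-s}P(x+tz)$. We abbreviate $v_A=c_A(x)t^{-w(A)}$.

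\begin{lemma}[Dual bases]\label{lem:dual}
If $v_A>0$, there are polynomials $G_\alpha$, $\alpha\in A$, such that:
\begin{enumerate}
\item The matrix $(G_\alpha^\beta)_{\alpha,\beta\in A}$ is the identity, and
$G_\alpha\in(v_{A\setminus\{\alpha\}}/v_A)\Ecal_x$.
\item If $|A'|=|A|$, then
$|\det(G_\alpha^\beta)_{\alpha\in A,\beta\in A'}|\leq v_{A'}/v_A$. In particular,
$|G_\alpha^\beta|\leq v_{(A\setminus\{\alpha\})\cup\{\beta\}}/v_A$ for
$\beta\notin A$.
\item Every $P\in\Ecal_x$ satisfies
$|P-\sum_{\alpha\in A}P^\alpha G_\alpha|_{x,t}
\leq\max_{\beta\notin A}v_{A\cup\{\beta\}}/v_A$, where an empty maximum is zero.
\end{enumerate}
\end{lemma}
\begin{proof}
In the present coordinates, write $\Ecal_x=\{H\zeta:\|\zeta\|_2\leq1\}$ and let
$\ell_\alpha$ be the rows of $H$. Then $v_A$ is the volume spanned by
$(\ell_\alpha)_{\alpha\in A}$. Let $(\zeta_\alpha)_{\alpha\in A}$ be the dual basis
in the span of these rows, and put $G_\alpha=H\zeta_\alpha$. The number
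$1/\|\zeta_\alpha\|_2$ is the distance from $\ell_\alpha$ to the span of the other
rows indexed by $A$, that is, $v_A/v_{A\setminus\{\alpha\}}$. This gives the first
item. The orthogonal projection of any row $\ell_\beta$ onto the span is
$\sum_\alpha G_\alpha^\beta\ell_\alpha$. Projections do not increase volumes, which
gives the second item. For $\beta\notin A$, the remainder of this projection has
length $v_{A\cup\{\beta\}}/v_A$, which gives the third.
\end{proof}

We call $A$ \emph{upward closed} if $\alpha\in A$ and $|\alpha+\beta|<k$ imply
$\alpha+\beta\in A$. By Taylor's formula, the space
\[
V_A=\{P\in\Pcal:\partial^\alpha P(x)=0\text{ for all }\alpha\in A\}
\]
then does not depend on $x$. We call $A$ \emph{dominant at $(x,t)$} if
$v_A\gtrsim\Phi_x(t)$. In that case, all quotients in Lemma~\ref{lem:dual} are
bounded, so $G_\alpha\in C(\sigma(x)\cap B_{x,t})$. For an upward closed and
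dominant $A$, the lemma thus gives
\begin{gather}
B_{x,t}\subset V_A+C(\sigma(x)\cap B_{x,t}),\label{eq:T1}\\
V_A\cap(\sigma(x)+B_{x,t})\subset CB_{x,t}.\label{eq:T2}
\end{gather}

\begin{lemma}[Gaps yield upward closed sets]\label{lem:gap}
There are constants $\Lambda\geq1$ and $b>0$ with the following property. If
$1\leq j<W$, $t>0$ and $\Lambda\delta_{j+1}(x)\leq t\leq\delta_j(x)/\Lambda$, then
some upward closed $A$ with $w(A)=w_j$ satisfies $v_A\geq b\Phi_x(t)$.
\end{lemma}
\begin{proof}
Otherwise, there is a sequence of counterexamples with $\Lambda\to\infty$ and
$b=1/\Lambda$. In each, we use the coordinates at $(x,t)$, so that polynomials are
functions of $z$. Eventually $t\leq1$. By the decay of $R_j$ and $R_{j+1}$,
\[
v_A\leq\Lambda^{-g}\Phi_x(t)\qquad\text{whenever }w(A)\neq w_j.
\]
Let $A_0$ attain the maximum $\Phi_x(t)$, so that $w(A_0)=w_j$, and apply
Lemma~\ref{lem:dual} to $A_0$. Then $G_\alpha\in\Ecal_x\cap B_{x,t}$, and
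$|G_\alpha^\beta|\leq\Lambda^{-g}$ if $|\beta|\neq|\alpha|$. Along a subsequence,
$j$ and $A_0$ are fixed and each $G_\alpha$ converges to a homogeneous polynomial
$\bar G_\alpha$ of degree $|\alpha|$. These limits are linearly independent. Let
$I$ be their span.

By Lemma~\ref{lem:transport}, the truncation of $z_iG_\alpha$ lies in $C\Ecal_x$.
By the third item of Lemma~\ref{lem:dual}, it is within $C\Lambda^{-g}$ of a
combination of the $G_\beta$ with bounded coefficients. Hence
$z_i\bar G_\alpha\in I$ whenever $|\alpha|<k-1$.

Let $A$ be the set of lexicographically leading exponents of the nonzero
homogeneous elements of $I$. By the previous paragraph, $A$ is upward closed.
Gaussian elimination in each degree shows that $A$ and $A_0$ have equally many
elements of each order, so $w(A)=w_j$. It also shows
$\det(\bar G_\alpha^\beta)_{\alpha\in A_0,\beta\in A}\neq0$. By the second item of
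Lemma~\ref{lem:dual}, the quotient $v_A/\Phi_x(t)$ stays away from zero. This is a
contradiction.
\end{proof}

The next lemma passes from one critical scale to the following one in a single
step, however large their ratio is.

\begin{lemma}[Compatible jets]\label{lem:field}
There is a constant $c>0$ with the following property. Let $1\leq j<W$, let
$z\in\Omega$ with $\delta_j(z)>0$, and let $P$ be admissible at $z$. On
$U=\{y\in\Omega:|y-z|\leq c\delta_j(z)\}$ there is a map $\pi\colon U\to\Pcal$ such
that $\pi(y)$ is admissible at $y$, $\pi(y)-P\in CMB_{y,\delta_j(z)}$, and
\begin{equation}\label{eq:compatible}
\pi(y)-\pi(y')\in CMB_{y,r},\qquad r=\max\{\delta_{j+1}(y),|y-y'|\},
\end{equation}
for all $y,y'\in U$. There is also a map $\pi$ on $\Omega$ with admissible values
that satisfies \eqref{eq:compatible} for $j=0$. Each value $\pi(y)$ is computed
with $O(1)$ queries. The constant $c$ does not depend on the admissibility
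constant of $P$.
\end{lemma}
\begin{proof}
For $j=0$, let $\pi(y)$ minimize $[(1,\cdot)]_y$. It is admissible by transport of
$P_0$. For $y\neq y'$, the empty set is dominant at $(y,r)$ and
$V_\emptyset=\Pcal$. Lemma~\ref{lem:transport} and \eqref{eq:T2} thus give
\eqref{eq:compatible}.

Now let $j\geq1$ and $T=\delta_j(z)/\Lambda$. If $\Lambda\delta_{j+1}(z)>T$, put
$A=\emptyset$. Otherwise, let $A$ maximize $c_A(z)$ among the upward closed sets of
weight $w_j$. In both cases, let $\pi(y)$ minimize
\begin{equation}\label{eq:pi}
\max\{[(1,P')]_y,|P'-P|_{y,T}\}\qquad\text{over }P'\in P+V_A.
\end{equation}
We take $c\leq1/(2K\Lambda^2)$, so that $|y-z|\leq T$ on $U$. Without the
constraint $P'\in P+V_A$, the minimum is $\lesssim M$ by
Lemma~\ref{lem:transport}.

In the first case, the constraint is void. Moreover, \eqref{eq:slow} gives
$\delta_{j+1}(y)\gtrsim T$ on $U$. Hence \eqref{eq:compatible} follows by comparing
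$\pi(y)$ and $\pi(y')$ with $P$.

In the second case, $A$ is dominant at $(z,T)$ by Lemma~\ref{lem:gap}. Denote
images in $\Pcal/V_A$ by a bar. Lemma~\ref{lem:transport}, \eqref{eq:balls} and
\eqref{eq:T1} give, for $y\in U$,
\[
\bar\sigma(z)\subset C\bar\sigma(y)+C(c\Lambda)^\gamma\bar B_{z,T}
\subset C\bar\sigma(y)+\tfrac12\bar\sigma(z),
\]
if $c$ is small enough. Comparing support functions, we find
$\bar\sigma(z)\subset2C\bar\sigma(y)$. The coordinates
$(\partial^\alpha P)_{\alpha\in A}$ at $y$ and at $z$ are related by a unipotent
matrix, so $c_A(y)\gtrsim c_A(z)$. For $r>0$ with $\delta_{j+1}(y)\leq r$, the
maximum in $\Phi_y(r)$ is attained at a weight of at most $w_j$. If also
$r\leq T$, then \eqref{eq:Phi} gives
\[
\Phi_y(r)\leq(T/r)^{w_j}\Phi_y(T)\lesssim(T/r)^{w_j}\Phi_z(T)
\lesssim c_A(z)r^{-w_j}\lesssim c_A(y)r^{-w_j}.
\]
Thus $A$ is dominant at $(y,r)$. The last three inequalities also show that it is
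dominant at $(y,T)$.

By \eqref{eq:T1} at $(y,T)$, the unconstrained minimizer can be moved into $P+V_A$
by adding an element of $CM(\sigma(y)\cap B_{y,T})$. The minimum in \eqref{eq:pi}
is therefore $\lesssim M$. This proves \eqref{eq:compatible} if $r>T$. If
$0<r\leq T$, Lemma~\ref{lem:transport} gives
$\pi(y)-\pi(y')\in V_A\cap CM(\sigma(y)+B_{y,r})$, and \eqref{eq:T2} completes the
proof.
\end{proof}

\subsection{Evaluation of the interpolant}
Fix a constant $\kappa>0$ with $\kappa\leq1/(2K)$, $5K^2\kappa\leq c$ and
$\kappa\delta_1\leq1$ on $\Omega$. Let $\Wcal_j$ be the family of boxes
$Q=(z_Q+[-t_Q,t_Q]^n)\cap\Omega$, where $t_Q$ is a power of two,
$z_Q\in t_Q\Z^n\cap\Omega$, and
\[
\kappa\delta_j(z_Q)/(8K^2)\leq t_Q\leq\kappa\delta_j(z_Q).
\]
By \eqref{eq:slow}, we have $t_Q\approx\delta_j(y)$ for $y\in Q$. Hence a point lies
in $O(1)$ of these boxes, and they can be listed with $O(1)$ queries.

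If $\delta_j(y)>0$, choose a power of two $t$ with
$\kappa\delta_j(y)/(4K)<t\leq\kappa\delta_j(y)/(2K)$ and a point
$z\in t\Z^n\cap\Omega$ with $|y-z|\leq t/2$. By \eqref{eq:slow}, the pair $(z,t)$
defines a box of $\Wcal_j$. We may therefore normalize the bumps
\[
\prod_{i=1}^n\big(1-(y-z_Q)_i^2/t_Q^2\big)_+^{k+1}
\]
by their sum. This gives a non-negative partition of unity
$(\theta_Q)_{Q\in\Wcal_j}$ on $\{\delta_j>0\}$, with
$|\partial^\alpha\theta_Q|\lesssim t_Q^{-|\alpha|}$ for $|\alpha|\leq k$.

\begin{theorem}[Dynamic near-optimal interpolation]\label{thm:main}
Let $k-1<s\leq k$. After each update, the data structure of
Theorem~\ref{thm:oracle} determines a function $F\in C^{k-1}(\R^n)$ with
\[
|F|_s\leq C|f|_{s,X},\qquad|F-f|\leq C|f|_{s,X}\,\varepsilon\quad\text{on }X.
\]
For any $x\in\Omega$, the jet $J_xF$ is computed with $O(1)$ queries and $O(1)$
further operations, hence at cost $\polylog N$.
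\end{theorem}
\begin{proof}
Let $Q\in\Wcal_j$ and let $P$ be admissible at $z_Q$. By downward induction on $j$,
we construct $F_{Q,P}\in C^{k-1}(Q)$ with H\"older seminorm $\lesssim M$ on $Q$, such
that
\begin{equation}\label{eq:induction}
J_yF_{Q,P}-P\in CMB_{y,t_Q}\quad\text{for }y\in Q,\qquad
|F_{Q,P}-f|\lesssim M\varepsilon\quad\text{on }X\cap Q.
\end{equation}

For $j=W$, put $F_{Q,P}=P$. At a site $y\in Q$, admissibility gives
$|P(y)-f(y)|\lesssim M(\varepsilon(y)+t_Q^s)$. The set of all multi-indices is
dominant at $(y,\delta_W(y))$, so $B_{y,\delta_W(y)}\subset C\sigma(y)$ by
\eqref{eq:T1}. Applied to a constant polynomial, this shows
$t_Q^s\approx\delta_W(y)^s\lesssim\varepsilon(y)$. Hence \eqref{eq:induction} holds.

For $j<W$, write $\delta=\delta_{j+1}$ and let $\pi$ be the map from
Lemma~\ref{lem:field} for $z_Q$ and $P$. If $Q'\in\Wcal_{j+1}$ meets $Q$ in a point
$y$, then
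\[
t_{Q'}\leq2K\kappa\delta(y)\leq2K\kappa\delta_j(y)\leq4K^2\kappa\delta_j(z_Q).
\]
By the choice of $\kappa$, both $Q$ and $z_{Q'}$ lie in the domain of $\pi$. We
define $G=F_{Q,P}$ by
\begin{equation}\label{eq:glue}
G=\sum_{Q'\in\Wcal_{j+1},\ Q'\cap Q\neq\emptyset}\theta_{Q'}F_{Q',\pi(z_{Q'})}
\quad\text{on }Q\cap\{\delta>0\},
\end{equation}
and by $G(y)=\pi(y)(y)$ at the finitely many points with $\delta(y)=0$.

Let $\delta(y)>0$ and $U_y=\{y'\in Q:|y'-y|\leq\delta(y)/(2K)\}$. Only $O(1)$ boxes
$Q'$ meet $U_y$. They satisfy $t_{Q'}\approx\delta(y)$ and, by
\eqref{eq:compatible}, $\pi(z_{Q'})-\pi(y)\in CMB_{y,\delta(y)}$. By induction, the
derivatives of order $|\alpha|<k$ of $F_{Q',\pi(z_{Q'})}-\pi(y)$ are thus
$\lesssim M\delta(y)^{s-|\alpha|}$ on $Q'$. We apply the product rule to
\[
G-\pi(y)=\sum_{Q'}\theta_{Q'}\big(F_{Q',\pi(z_{Q'})}-\pi(y)\big).
\]
It shows that $G$ has H\"older seminorm $\lesssim M$ on $U_y$, and that
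\begin{equation}\label{eq:close}
J_yG-\pi(y)\in CMB_{y,\delta(y)}.
\end{equation}

If $\delta(y_0)=0$, then $\delta(y)\leq K|y-y_0|$. By \eqref{eq:compatible} and
\eqref{eq:close}, $J_yG\to\pi(y_0)$ as $y\to y_0$. Hence $G\in C^{k-1}(Q)$ with
$J_{y_0}G=\pi(y_0)$, and \eqref{eq:close} holds on all of $Q$.

For points $y,y'\in Q$ with $|y-y'|>\delta(y)/(2K)$, both $\delta(y)$ and
$\delta(y')$ are $\lesssim|y-y'|$. Then \eqref{eq:compatible} and \eqref{eq:close}
give $J_yG-J_{y'}G\in CMB_{y,|y-y'|}$. Together with the bound on $U_y$, this
proves the H\"older bound on $Q$. The first part of \eqref{eq:induction} follows
from \eqref{eq:close}, from $\pi(y)-P\in CMB_{y,\delta_j(z_Q)}$ and from
$\delta(y)\lesssim\delta_j(z_Q)\approx t_Q$. The second part is preserved by the
convex combination \eqref{eq:glue}. Where $\delta$ vanishes, it follows from the
admissibility of $\pi(y)$. This completes the induction.

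Finally, define $F$ on $\Omega$ by \eqref{eq:glue}, using $\Wcal_1$ and the map
$\pi$ for $j=0$. The same argument bounds its H\"older seminorm by $CM$ and its
residuals by $CM\varepsilon$. Whitney's theorem extends $F$ to $\R^n$. The
recursion has depth $W=O(1)$, so constants are enlarged boundedly often. As $F$
does not depend on $M$, we may let $M$ decrease to $|f|_{s,X}$.

At a given point $x$, each sum \eqref{eq:glue} has $O(1)$ terms, and its jet is
$\pi(x)$ if $\delta(x)=0$. Hence $O(1)$ queries suffice. Since the answer to a
query depends only on the point, all evaluations refer to the same function $F$.
\end{proof}

The following consequence is the analogue of order $k$ of the piecewise constant
approximation in \cite[Section~6]{DM25}.

\begin{corollary}[Piecewise polynomial approximation of data]
Fix $h>0$. With cost $\polylog N$ per update and per request, one can return, for
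any $x\in\Omega$, a polynomial $P\in\Pcal$ such that
\[
|f(y)-P(y)|\lesssim\omega_{k,X}(f,h)\qquad\text{for all }y\in X
\text{ with }|y-x|\leq h.
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $s=k$ and $\varepsilon\equiv h^k$, and take
$P=J_xF$. The claim follows from Taylor's formula and Lemma~\ref{lem:modulus}.
\end{proof}

\section{Zygmund classes and general classes}\label{sec:zygmund}
We now let $\rho$ be any class such that $\rho(t)/t^s$ is non-increasing for some
$0<s<k$, and assume that its values are available at unit cost. This includes the
Zygmund classes $\rho(t)=t^s$ with integer $s<k$. It also includes classes that
decay more slowly than every power. We assume that the sites remain $q$-separated
for a given $q$.

\subsection{Dynamic programming on overlapping cubes}
Let $\varphi\in C^k(\R^n)$ be the tensor product cardinal B-spline supported on
$[0,k+2]^n$. The \emph{cubes of level $j$} are the supports $Q$ of the functions
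$\varphi_Q=\varphi(2^j\cdot-p)$, $p\in\Z^n$. These functions form a non-negative
partition of unity. They satisfy the subdivision relation \cite{CDM91}
\begin{equation}\label{eq:subdivision}
\varphi_Q=\sum_{Q'}a_{QQ'}\varphi_{Q'},\qquad a_{QQ'}\geq0,\qquad
\sum_Qa_{QQ'}=1,
\end{equation}
where $Q$ has level $j$ and $Q'$ has level $j+1$. If $a_{QQ'}>0$, we call $Q'$ a
\emph{child} of $Q$, and then $Q'\subset Q$. Each cube has $O(1)$ children and
$O(1)$ parents. With $x_Q$ the center of $Q$, we put
\[
|P|_Q=\max_\alpha2^{-j|\alpha|}|\partial^\alpha P(x_Q)|\approx\sup_Q|P|.
\]

Let $L$ be the least integer with $(k+2)2^{-L}<q$. A cube of level $L$ contains at
most one site. Let $\rho_j$ be the least power of two with
$\rho_j\geq\rho(2^{-j})$, and set
\[
\mu_j=\rho_j-\rho_{j+1}\quad(0\leq j<L),\qquad\mu_L=\rho_L.
\]
Then either $\mu_j=0$ or $\mu_j\geq\rho_j/2$. Moreover,
\begin{equation}\label{eq:sum}
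\sum_{j=0}^L\mu_j\min\{1,(2^jt)^k\}\lesssim\rho(t).
\end{equation}
Indeed, the terms with $2^{-j}<t$ telescope to at most $2\rho(t)$. The others are
bounded by the geometric sequence $2\rho(t)(2^jt)^{k-s}$.

We define seminorms $\Psi_Q$ on $\R\times\Pcal$. They vanish if $Q$ contains no
site. If $Q$ has level $L$ and contains the site $y$, then
\[
\Psi_Q(a,P)=\frac{|P(y)-af(y)|}{\varepsilon(y)+\mu_L}.
\]
If $Q$ has level $j<L$, then $\Psi_Q$ is the reduction, by Lemma~\ref{lem:poly}
with $\eta=1/L$, of
\begin{equation}\label{eq:dp}
\max_{Q'\text{ child of }Q}\ \min_{P'\in\Pcal}\
\max\bigg\{\Psi_{Q'}(a,P'),\frac{|P'-P|_{Q'}}{\mu_j}\bigg\}.
\end{equation}
For $\mu_j=0$, the last term stands for the constraint $P'=P$. Finally, let
\[
M_*=\min_{P\in\Pcal}\ \max_{Q\text{ of level }0}\Psi_Q(1,P).
\]

\subsection{Interpolation by subdivision}
The recursion \eqref{eq:dp} imposes no compatibility between neighboring cubes,
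and different parents may choose different polynomials for the same child. It
turns out that averaging these choices is enough.

\begin{theorem}[Dynamic interpolation in general classes]\label{thm:zygmund}
Let $\rho(t)/t^s$ be non-increasing for some $0<s<k$, and let the sites remain
$q$-separated. Then $M_*\approx|f|_{\rho,X}$. A data structure of size
$N\polylog(1/q)$ maintains $M_*$ at cost $\polylog(1/q)$ per update. At the same
cost, it evaluates a near-optimal interpolant and its derivatives up to order $k$
at any point.
\end{theorem}
\begin{proof}
\emph{Upper bound for $M_*$.} Let $|F|_\rho\leq M$ and $|F-f|\leq M\varepsilon$ on
$X$. By \eqref{eq:whitney}, there is a constant $C_0$ such that each cube $Q$ of
level $j$ has a polynomial $P$ with
\begin{equation}\label{eq:good}
\sup_Q|F-P|\leq C_0M\rho_j.
\end{equation}
A single $P$ serves all cubes of level $0$ that meet $\Omega$. We claim that
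\eqref{eq:good} implies $\Psi_Q(1,P)\leq C_1M$, with $C_1$ independent of $j$. This
is clear for $j=L$. For $j<L$, let $Q'$ be a child. If $\mu_j=0$, then $P'=P$
satisfies \eqref{eq:good} on $Q'$. Otherwise, choose any $P'$ that satisfies
\eqref{eq:good} on $Q'$. Then $|P'-P|_{Q'}\lesssim C_0M\rho_j\leq2C_0M\mu_j$. Since
\eqref{eq:dp} takes only maxima and the reduction does not increase a seminorm,
the claim follows by induction. Hence $M_*\lesssim|f|_{\rho,X}$.

\emph{The interpolant.} Assign a minimizer $P$ in the definition of $M_*$ to all
cubes of level $0$. Suppose that the cubes of level $j<L$ carry polynomials $P_Q$
with $\Psi_Q(1,P_Q)\leq(1+1/L)^jM_*$. For a child $Q'$ of $Q$, let $P_{QQ'}$ attain
the inner minimum in \eqref{eq:dp} at $(1,P_Q)$, selected by a fixed rule. This
minimum is at most $(1+1/L)^{j+1}M_*\leq eM_*$. We put
\[
P_{Q'}=\sum_Qa_{QQ'}P_{QQ'}.
\]
This is a convex combination, so $\Psi_{Q'}(1,P_{Q'})\leq(1+1/L)^{j+1}M_*$ and the
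construction continues. Let $F_j=\sum_Q\varphi_QP_Q$, summed over level $j$. Then
$F_0=P$, and \eqref{eq:subdivision} gives
\[
g_j:=F_{j+1}-F_j=\sum_{Q'}\varphi_{Q'}\sum_Qa_{QQ'}(P_{QQ'}-P_Q).
\]
It follows that
\begin{equation}\label{eq:gj}
\|\partial^\alpha g_j\|_\infty\lesssim M_*\mu_j2^{j|\alpha|}
\qquad\text{for }|\alpha|\leq k.
\end{equation}

For a cube $Q$ of level $L$ that contains a site $y$, put
\[
d_Q=\frac{\mu_L}{\varepsilon(y)+\mu_L}\big(f(y)-P_Q(y)\big),
\]
and put $d_Q=0$ for the other cubes. Then $|d_Q|\leq eM_*\mu_L$ and
$|P_Q(y)+d_Q-f(y)|\leq eM_*\varepsilon(y)$. Thus $g_L=\sum_Qd_Q\varphi_Q$ also
satisfies \eqref{eq:gj}, and $F=F_L+g_L$ satisfies $|F-f|\leq eM_*\varepsilon$ on
$X$. Since $F=P+\sum_{j=0}^Lg_j$, the bounds \eqref{eq:gj} and \eqref{eq:sum} give
$\omega_k(F,t)\lesssim M_*\rho(t)$. Hence $|f|_{\rho,X}\lesssim M_*$, and $F$ is
near-optimal.

\emph{Cost.} We store $\Psi_Q$ in a search tree for the $O(NL)$ cubes that contain
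sites. Each seminorm has size polynomial in $L$, and $\log(N+2)\lesssim L$. An
update at $y$ changes only the seminorms of the cubes that contain $y$, of which
there are $O(1)$ per level. We recompute them from level $L$ to level $0$ by
Lemma~\ref{lem:poly}. An evaluation at $x$ needs $P_Q$ only for the cubes that
contain $x$. Their parents contain $x$ as well, so these polynomials are found
from level $0$ to level $L$ by $O(L)$ linear programs of bounded dimension. All
costs are polynomial in $L\approx\log(2/q)$.
\end{proof}

For quasi-uniform sites, and more generally if $1/q$ is polynomial in $N$, the
theorem processes the entire data set at cost $N\polylog N$.

\section{Conclusion}\label{sec:conclusion}
Higher order regularity of scattered data in a fixed dimension can be tracked
under insertions and deletions, with guaranteed accuracy and at polylogarithmic
cost. For the H\"older classes, including $C^{k-1,1}$, this holds for arbitrary
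sites and extends to the evaluation of a near-optimal interpolant. For Zygmund
and more general classes, our bounds depend on the separation distance.

The results are asymptotic, and we have not implemented the algorithms. The
exponents of the logarithms are large, and the constants in
Lemma~\ref{lem:gap} come from a compactness argument. For a fixed set of sites and
$s=k$, the algorithms in \cite{FK09a,FK09b} remain faster by logarithmic factors.
We do not know whether $O(\log N)$ operations per update suffice, or whether the
separation distance can be removed from Theorem~\ref{thm:zygmund}.

\end{document}
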